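# Memory-Optimal Safe Screening Rules for Sparse-Group Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe rules for the Sparse-Group Lasso test each group against a sphere containing the dual solution. Because the test is repeated many times, it relies on a few quantities computed once from the design: the column norms and one spectral norm. We ask how much must be precomputed in order to screen almost as early as the exact sphere test. A rule has loss $\alpha$ if it needs a duality gap at most $\alpha$ times smaller than the exact test does. The usual rule has unbounded loss. For a group of $d$ features, we give a rule with loss $9\sqrt d$ on every design, using two stored numbers per feature, one extra matrix-vector product and one sort. We then determine the whole trade-off for rules that use this product. With unit-norm columns, the usual group weights and Gram eigenvalues at least $\mu$, loss $\alpha$ takes $d^2/(\alpha^2+\mu\alpha^4)$ bits, up to logarithmic factors and a nearly linear additive term. In particular, the exponent of our rule is optimal.

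## 1 Introduction

The Sparse-Group Lasso (Simon et al., 2013) selects groups of features, and features inside the selected groups. Its solvers are accelerated by safe screening (El Ghaoui et al., 2012), which removes variables certified to vanish at the optimum. A safe rule has two ingredients: a region containing the dual solution, and a test showing that a dual constraint is slack on the whole region.

The first ingredient has been improved repeatedly (Bonnefoy et al., 2015; Fercoq et al., 2015; Dantas et al., 2021; Yamada and Yamada, 2021). For the Lasso on a sphere, the second needs no improvement, since the column norms give the exact test. The Sparse-Group Lasso is different. Ndiaye et al. (2016) define their active groups through an exact maximization over the GAP safe sphere, and then bound this maximum as in Wang and Ye (2014). The bound sees the design of a group only through its spectral norm. It therefore ignores which features of the group are close to their threshold, and how those features are correlated. This subset changes as the solver runs, and there are exponentially many possibilities.

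Here, we ask what should be stored instead of the spectral norm, and how the quality of screening depends on the amount stored. To our knowledge this question has not been studied. We obtain three results for a group of size $d$.

- If the test sees only a precomputed table, the correlations at the center and the radius, then the usual rule is optimal in the worst case, up to logarithms, among tables of nearly linear size (Proposition 2).
- If the test also receives the length of one normal vector, a fractional knapsack gives a rule with loss $9\sqrt d$, whatever the conditioning (Theorem 1).
- Given this length, the optimal table size for loss $\alpha$ is $d^2/(\alpha^2+\mu\alpha^4)$, in the sense stated in the abstract (Theorem 2). The lower bound is unconditional.

The exact test is related to sparse PCA (Journée et al., 2010), whose running time is studied by Chan et al. (2016) and Li and Xia (2026). Our question concerns information, and is closer to sketching. Goemans et al. (2009) and Badanidiyuru et al. (2012) approximate submodular and subadditive set functions within about $\sqrt d$, and Theorem 1 is in the same spirit. Their lower bounds concern general set functions and do not apply to Gram matrices. Andoni et al. (2016) show that accurately sketching a quadratic form on all vectors takes order $d^2$ bits. Swartworth and Woodruff (2023) sketch the eigenvalues of a single matrix. As a by-product, we determine the memory needed to approximate the spectral norms of all column submatrices at once (Proposition 4).

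### Notation

We write $[d]=\{1,\dots,d\}$ and $(t)_+=\max(t,0)$. The Euclidean and spectral norms are both denoted by $\|\cdot\|$. The $j$-th column of $X$ is $X_j$, and $X_T$ is the submatrix with columns in $T$. The vector $v_T$ equals $v$ on $T$ and zero elsewhere. Soft-thresholding is $[\mathcal S_\tau(x)]_j=\operatorname{sign}(x_j)(|x_j|-\tau)_+$. The letters $c,C$ denote positive constants that depend only on $\tau$ and may change from line to line.

## 2 Sparse-Group Lasso reminder

For $\lambda>0$, $\tau\in(0,1)$ and weights $w_g>0$, the estimator minimizes
$$\frac12\Big\|y-\sum_gX_g\beta_g\Big\|^2+\lambda\sum_g\big(\tau\|\beta_g\|_1+(1-\tau)w_g\|\beta_g\|\big).$$
A group $g$ vanishes at the optimum if the dual solution $\hat\theta$ satisfies $\|\mathcal S_\tau(X_g^\top\hat\theta)\|<(1-\tau)w_g$. Moreover, $\hat\theta$ lies within distance $r=\sqrt{2\,\mathrm{gap}}/\lambda$ of any dual feasible point $\theta_c$, where the gap is taken between $\theta_c$ and any primal vector (Ndiaye et al., 2016).

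From now on we fix one group. We write $X$ for $X_g$, $d$ for its number of columns, all assumed nonzero, and
$$\rho=(1-\tau)w_g,\qquad \xi=X^\top\theta_c,\qquad s=\mathcal S_\tau(\xi).$$
We assume $r>0$ and $\|s\|<\rho$. When $\|s\|\ge\rho$, no sphere centered at $\theta_c$ screens the group.

**Exact test:**
$$\max_{\|u\|\le r}\|\mathcal S_\tau(\xi+X^\top u)\|<\rho. \tag{1}$$

**Usual test** (Ndiaye et al., 2016, Theorem 1):
$$\rho>\begin{cases}\|s\|+r\|X\|&\text{if }\|\xi\|_\infty>\tau,\\ (\|\xi\|_\infty+r\|X\|-\tau)_+&\text{otherwise.}\end{cases} \tag{2}$$
The right-hand side of (2) is the maximum of $\|\mathcal S_\tau(\cdot)\|$ over the ball of radius $r\|X\|$ around $\xi$.

## 3 Tabulated safe rules

### 3.1 Description of the rules

Let
$$\nu=\|X\mathcal S_\tau(\xi)\|.$$
The vector $X\mathcal S_\tau(\xi)$ is the gradient of $\theta\mapsto\frac12\|\mathcal S_\tau(X^\top\theta)\|^2$ at $\theta_c$. Computing it costs no more than computing $\xi$.

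**Definition 1.** A *tabulated rule* assigns a table to each design $X$. It then decides deterministically, from the table and $(\xi,r,\nu)$, whether to discard the group.

- It is *safe* if it discards only when (1) holds.
- It has *loss $\alpha$* if it is safe and discards whenever (1) holds with radius $\sqrt\alpha\,r$.

Both requirements apply to every center and every radius.

**Remark 1.** The squared GAP radius is proportional to the duality gap. At a given center, a rule with loss $\alpha$ therefore matches the exact test once the gap is divided by $\alpha$.

### 3.2 A local Sparse-Group Lasso norm

The group has slack $\gamma=(\rho^2-\|s\|^2)^{1/2}$, and feature $j$ has slack $a_j=(\tau-|\xi_j|)_+$. These slacks define a norm of the same form as the penalty. We set
$$\|v\|_\xi=\gamma\|v\|+\sum_ja_j|v_j|,\qquad N=\max_{v\ne0}\frac{\|Xv\|}{\|v\|_\xi},\qquad \Phi=\frac{2\nu}{\gamma^2}+N,$$
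and
$$H(r)=\max_{\|u\|\le r}\sum_j(|X_j^\top u|-a_j)_+^2 .$$

**Proposition 1.** One has
$$\max\big(2r\nu,\tfrac12H(r)\big)\le\max_{\|u\|\le r}\|\mathcal S_\tau(\xi+X^\top u)\|^2-\|s\|^2\le2r\nu+H(r). \tag{3}$$
If $r\Phi<1$, then (1) holds. Conversely, (1) implies $2r\nu<\gamma^2$ and $rN<\sqrt2$, and hence $r\Phi<1+\sqrt2$.

Proofs are given in the Appendix. Proposition 1 says that the largest radius at which the group can be screened is $1/\Phi$, up to an absolute constant. The next result explains why the test is given $\nu$. Let $\mathcal X_\mu$ be the class of designs with $d$ unit-norm columns, any number of rows, and $X^\top X\succeq\mu\,\mathrm{Id}$.

**Proposition 2** (Rules that ignore $\nu$). On a design of full column rank, the smallest loss of (2) equals the condition number of $X^\top X$. It is therefore at most $2d$ on $\mathcal X_{1/2}$, and unbounded on $\mathcal X_0$ for $d\ge2$. For $1\le\alpha\le d/4$, every rule that ignores $\nu$ and has loss $\alpha$ on $\mathcal X_{1/2}$ needs a table of at least $d^2/(512\alpha)$ bits.

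## 4 A safe rule with two numbers per feature

### 4.1 Computation of the table

The usual test rests on the inequality $X^\top X\preceq\|X\|^2\,\mathrm{Id}$. We replace the right-hand side by a diagonal matrix.

**Definition 2.** A diagonal matrix $D=\operatorname{diag}(D_1,\dots,D_d)$ is a *majorant* if $X^\top X\preceq D$. It is *balanced* if, in addition, some $Y\succeq0$ of trace one satisfies $X_j^\top YX_j\ge D_j/(2d)$ for all $j$.

The following construction is an instance of the factorization of Lozanovskii (1969).

**Proposition 3.** Let $z^\star$ solve the convex program
$$\max_{z>0}\ \sum_j\log z_j\quad\text{subject to}\quad\sum_jz_jX_jX_j^\top\preceq\mathrm{Id}. \tag{4}$$
Then $D^\star_j=1/z_j^\star$ lies in $[\|X_j\|^2,\,d\|X_j\|^2]$, and every diagonal $D$ with $D^\star\preceq D\preceq2D^\star$ is a balanced majorant. So is $\operatorname{diag}(1/z_j)$ for every feasible $z$ whose objective is within $1/6$ of the optimum.

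### 4.2 The knapsack test

For a majorant $D$, define
$$K_D(r)=\max\Big\{\sum_jx_j\,(r\|X_j\|-a_j)_+^2\ :\ x\in[0,1]^d,\ \sum_jx_j\frac{\|X_j\|^2}{D_j}\le1\Big\}.$$

**Theorem 1** (Knapsack safe rule). For every majorant $D$, the test
$$\|\mathcal S_\tau(\xi)\|^2+2r\|X\mathcal S_\tau(\xi)\|+K_D(r)<(1-\tau)^2w_g^2 \tag{5}$$
is safe. With $D=\|X\|^2\,\mathrm{Id}$, it discards the group whenever (2) does. With a balanced $D$, it has loss $9\sqrt d$, for every $X$, $\tau$ and $w_g$.

**Remark 2.** A feature that passes the feature level test $|\xi_j|+r\|X_j\|<\tau$ contributes nothing to $K_D(r)$. Thus, in (5), screening features helps to screen their group.

## 5 Optimal trade-off between memory and loss

In this section $w_g=\sqrt d$, the weight used by Simon et al. (2013) and Ndiaye et al. (2016). Let $M(d,\alpha,\mu)$ be the least $M$ such that some rule with tables in $\{0,1\}^M$ has loss $\alpha$ on $\mathcal X_\mu$. Running time is not restricted.

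**Theorem 2.** Let $\tau\in(0,1)$, $d\ge3$ and $0\le\mu\le1/2$.

**Upper bound:** for $C\le\alpha\le\sqrt d$,
$$M(d,\alpha,\mu)\le C\Big(\frac{d^2\log\alpha}{\alpha^2+\mu\alpha^4}+d\log\log d\Big).$$

**Lower bound:** for every $\alpha\ge1$,
$$M(d,\alpha,\mu)\ge\frac{c\,d^2}{\alpha^2+\mu\alpha^4\log d}-d\log d .$$
The lower bound remains valid if each test may also read $cd/\alpha$ adaptively chosen columns of $X$.

**Remark 3.** With $d\operatorname{polylog}d$ bits, the best loss is thus $\min\{d^{1/2},(d/\mu)^{1/4}\}$, up to logarithmic factors. The two extreme cases are as follows.

| Worst-case loss, up to logarithms | $\mathcal X_{1/2}$ | $\mathcal X_0$ |
|---|---|---|
| Usual test (2) | $d$ | unbounded |
| Best rule with a nearly linear table | $d^{1/4}$ | $d^{1/2}$ |

On $\mathcal X_0$, rounding each $D_j^\star$ up to a power of two gives a balanced majorant stored in $O(d\log\log d)$ bits. Hence (5) attains the optimal exponent.

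The same argument applies to step sizes. When only the features in $T$ survive screening, the block Lipschitz constant of the data-fitting gradient is $\|X_T\|^2$.

**Proposition 4.** Let $C\le\alpha\le\sqrt d$. Consider tables for $X\in\mathcal X_0$ that determine, for every nonempty $T\subset[d]$, a number in $[\|X_T\|^2,\alpha\|X_T\|^2]$. They need at least $cd^2/\alpha^2-d\log d$ bits. Conversely, $C(d^2\alpha^{-2}\log\alpha+d\log\log d)$ bits suffice, with each query answered in polynomial time.

## 6 Implementation

Program (4) is solved once per group, to constant additive accuracy, which takes polynomial time. It does not involve $y$, $\lambda$ or $\tau$, so one table serves a whole grid of parameters. Each test then runs as follows.

**Algorithm 1** (Knapsack screening of one group).

1. If (2) holds, discard the group and stop.
2. Compute $s=\mathcal S_\tau(\xi)$, $\nu=\|Xs\|$ and $b_j=(r\|X_j\|-a_j)_+$.
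3. Sort the features by decreasing $b_j^2D_j/\|X_j\|^2$.
4. In this order, raise each $x_j$ from $0$ to at most $1$, stopping when $\sum_jx_j\|X_j\|^2/D_j$ reaches $1$.
5. Discard the group if $\|s\|^2+2r\nu+\sum_jx_jb_j^2<\rho^2$.

The cost is $O(d\log d)$, plus one product with the columns satisfying $|\xi_j|>\tau$. By contrast, the general rules in Theorem 2 involve sparse eigenvalue problems, and we do not claim that they are fast.

## 7 Conclusion

We have determined, up to logarithms, how much a tabulated rule must store to approach the exact sphere test for the Sparse-Group Lasso. With nearly linear memory and arbitrary correlations, a diagonal majorant and a fractional knapsack reach the optimal exponent. The guarantees are worst-case statements, and we have not measured running times. Our lower bound allows the test to read columns, but not to take further products with the whole matrix. Whether such products reduce the memory needed remains open.

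## A Additional probability tools

**Fact 1** (Symmetrization and contraction; Ledoux and Talagrand, 1991). For independent square-integrable random vectors $V_i$,
$$\mathbb E\max_{\|u\|\le1}\sum_i|V_i^\top u|\le\max_{\|u\|\le1}\sum_i\mathbb E|V_i^\top u|+2\Big(\sum_i\mathbb E\|V_i\|^2\Big)^{1/2}.$$

**Fact 2** (Pietsch factorization; see Tropp, 2009). A matrix $V$ with $k$ columns has a set $J$ of at least $k/2$ columns such that $\|V_J\|\le\sqrt{\pi/k}\,\max_{\|u\|\le1}\|V^\top u\|_1$.

**Fact 3** (Boucheron et al., 2013, Theorem 6.10). If $f$ is convex and 1-Lipschitz and $\varepsilon$ is a vector of independent uniform signs, then $\mathbb P(f(\varepsilon)\ge\mathbb Ef(\varepsilon)+x)\le e^{-x^2/8}$ for $x\ge0$.

**Fact 4** (Talagrand, 1995, Proposition 2.1.1). In a product of at most $k$ copies of a probability space, the points at Hamming distance at least $x$ from a set $\mathcal N$ have probability at most $e^{-x^2/k}/\mathbb P(\mathcal N)$.

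**Fact 5** (Vershynin, 2018, Theorems 9.1.1 and 4.4.5). Let $\Gamma$ be a standard Gaussian matrix with $m$ rows, $g$ a standard Gaussian vector and $\mathcal T$ a bounded set. Then
$$\mathbb E\sup_{x\in\mathcal T}\big|\|\Gamma x\|-\sqrt m\|x\|\big|\le C\,\mathbb E\sup_{x\in\mathcal T}|g^\top x|.$$
An $m\times k$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt m+\sqrt k+x)$ with probability at least $1-2e^{-x^2}$.

## B Proofs

### Proof of Proposition 1

Put $\varphi_j(z)=\mathcal S_\tau(\xi_j+z)^2-s_j^2-2s_jz$. The function $\mathcal S_\tau^2$ is convex with derivative $2\mathcal S_\tau$, so $\varphi_j\ge0$. Moreover,
$$\varphi_j(z)\le(|z|-a_j)_+^2,\quad\text{with equality if }z\xi_j\ge0 .$$
For $|\xi_j|\le\tau$, this is the triangle inequality. For $|\xi_j|>\tau$, we have $a_j=0$ and use that $\mathcal S_\tau$ is 1-Lipschitz. Now
$$\|\mathcal S_\tau(\xi+X^\top u)\|^2-\|s\|^2=2u^\top Xs+\sum_j\varphi_j(X_j^\top u).$$
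This gives the upper bound in (3) and the lower bound $2r\nu$. Averaging over $u$ and $-u$ gives the lower bound $H(r)/2$.

By duality of the Euclidean norm,
$$\sqrt{H(r)}=\max_{\|v\|\le1}\Big(r\|Xv\|-\sum_ja_j|v_j|\Big). \tag{6}$$
If $r\Phi<1$, then $rN<1$, and (6) yields $\sqrt{H(r)}\le rN\gamma$. Thus $2r\nu+H(r)\le r\Phi\gamma^2<\gamma^2$, and (1) holds.

Conversely, (1) and (3) give $2r\nu<\gamma^2$ and $H(r)<2\gamma^2$. By (6), every unit vector $v$ then satisfies $r\|Xv\|<\sqrt2\gamma+\sum_ja_j|v_j|\le\sqrt2\|v\|_\xi$. ∎

### Proof of Proposition 2

Let $X$ have full column rank, so that every $\xi$ arises from some center. Let $r^\star_X(\xi)$ be the supremum of the radii satisfying (1). Proposition 1 gives $1/\Phi\le r_X^\star\le\gamma^2/(2\nu)$.

Fix a unit vector $e$, choose $\xi$ with $s=(\rho-\eta)e$, and let $\eta\downarrow0$. Then $\gamma^2\sim2\rho\eta$, $\nu\to\rho\|Xe\|$ and $N\le\|X\|/\gamma=O(\eta^{-1/2})$. Hence
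$$r^\star_X(\xi)\sim\eta/\|Xe\|. \tag{7}$$
At this center, (2) requires $r<\eta/\|X\|$. Taking for $e$ a bottom eigenvector of $X^\top X$ shows that the loss is at least the condition number. Conversely, if $\alpha$ is the condition number, then $\{X^\top u:\|u\|\le\sqrt\alpha\,r\}$ contains the ball of radius $r\|X\|$. So (1) at radius $\sqrt\alpha\,r$ implies (2).

Now consider a rule with loss $\alpha$ that ignores $\nu$. If $X,X'\in\mathcal X_{1/2}$ have the same table, then $r^\star_{X'}\le\sqrt\alpha\,r^\star_X$ everywhere. By (7),
$$\|Xe\|^2\le\alpha\|X'e\|^2\quad\text{for all }e. \tag{8}$$
Let $m=\lfloor d/(4\alpha)\rfloor$. For $R\in\{\pm1\}^{m\times d}$, obtain $X\in\mathcal X_{1/2}$ by stacking $R/\sqrt{2m}$ and $\mathrm{Id}/\sqrt2$.

Fix $R'$, and let $\Pi$ be the projector on its row space. Suppose that $R$ has the same table. Let $\varepsilon$ be a row of $R$ and put $e=\varepsilon-\Pi\varepsilon$. Then $\|X'e\|^2=\|e\|^2/2$ and $\|Xe\|^2\ge\|e\|^4/(2m)$. By (8), $\|e\|^2\le\alpha m\le d/4$, so $\|\Pi\varepsilon\|\ge\sqrt{3d}/2$.

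For a uniform sign vector, $\mathbb E\|\Pi\varepsilon\|\le\sqrt m\le\sqrt d/2$. By Fact 3, the event $\|\Pi\varepsilon\|\ge\sqrt{3d}/2$ has probability at most $e^{-d/64}$. Each table therefore serves at most a fraction $e^{-md/64}$ of the matrices $R$. Since $m\ge d/(8\alpha)$, the claim follows. ∎

### Proof of Proposition 3

The constraint in (4) is equivalent to $X^\top X\preceq\operatorname{diag}(1/z_j)$. It forces $z_j\le\|X_j\|^{-2}$, so the maximum is attained, and it holds strictly for small $z$. The KKT conditions give $Y_0\succeq0$ with
$$X_j^\top Y_0X_j=1/z_j^\star,\qquad\operatorname{tr}Y_0=\sum_jz_j^\star X_j^\top Y_0X_j=d.$$
Taking $Y=Y_0/d$ proves the assertions about $D^\star$.

For a feasible $z$, put $x_j=z_j/z_j^\star$. Then $\sum_jx_j\le\operatorname{tr}Y_0=d$. If $z$ is within $1/6$ of the optimum, it follows that $\sum_j(x_j-1-\log x_j)\le1/6$. Each term is nonnegative, and exceeds $1/6$ when $x_j\le1/2$. Hence $1/z_j\le2D_j^\star$, and the same $Y$ works. ∎

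### Proof of Theorem 1

**Lemma 1.** If $D$ is a balanced majorant, then for all $v$,
$$\Big(\sum_j\|X_j\|^2v_j^2\Big)^{1/2}\le N\|v\|_\xi,\qquad\sum_j\sqrt{D_j}\,|v_j|\le\sqrt{\pi d}\,N\|v\|_\xi .$$

*Proof.* The norm $\|\cdot\|_\xi$ is invariant under sign changes, so $\|\sum_j\varepsilon_jv_jX_j\|\le N\|v\|_\xi$ for all signs $\varepsilon_j$. Averaging the square over the signs gives the first inequality.

Choosing the signs according to a vector $u$ gives $\sum_j|v_j||X_j^\top u|\le N\|v\|_\xi\|u\|$. Let $u$ be centered Gaussian with covariance $Y$. Then $\mathbb E\|u\|\le1$ and $\mathbb E|X_j^\top u|\ge\sqrt{D_j/(\pi d)}$, which gives the second inequality. ∎

**Safety.** Write $b_j=(r\|X_j\|-a_j)_+$. For $\|u\|\le r$, put $x_j=(X_j^\top u)^2/(r\|X_j\|)^2$. This vector is feasible in the definition of $K_D(r)$, because $XD^{-1}X^\top\preceq\mathrm{Id}$. Also $(|X_j^\top u|-a_j)_+\le\sqrt{x_j}\,b_j$. Hence $H(r)\le K_D(r)$, and (3) shows that (5) implies (1).

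**Comparison with (2).** Let $D=\|X\|^2\,\mathrm{Id}$. Since $\|X_j\|\le\|X\|$,
$$K_D(r)\le\max_j\frac{\|X\|^2b_j^2}{\|X_j\|^2}\le\big(r\|X\|-\min_ja_j\big)_+^2 .$$
Also $\nu\le\|X\|\|s\|$. In both cases of (2), the left-hand side of (5) is therefore at most the square of the right-hand side of (2).

**Loss.** Let $D$ be balanced, and suppose that (1) holds at radius $3d^{1/4}r$. By Proposition 1,
$$2r\nu<\gamma^2/3,\qquad rN<\sqrt2/(3d^{1/4}).$$
In particular $\kappa rN<1$, where $\kappa=(\pi d)^{1/4}$.

The knapsack has an optimal solution $x$ with at most one fractional coordinate. Let $S=\{j:x_j=1\}$ and $v=b_S$. Hölder's inequality with exponents $4,2,4$ and Lemma 1 give
$$\sum_{j\in S}\|X_j\|v_j\le\Big(\sum_j\|X_j\|^2v_j^2\Big)^{1/4}\Big(\sum_j\sqrt{D_j}\,v_j\Big)^{1/2}\Big(\sum_{j\in S}\frac{\|X_j\|^2}{D_j}\Big)^{1/4}\le\kappa N\|v\|_\xi .$$
Therefore
$$\|v\|^2=\sum_jv_j(r\|X_j\|-a_j)\le\kappa rN\|v\|_\xi-\sum_ja_jv_j\le\kappa rN\gamma\|v\| .$$
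For the fractional coordinate, $\|X_j\|\le N(\gamma+a_j)$ gives $b_j\le rN\gamma$. Consequently
$$K_D(r)\le(\kappa^2+1)(rN\gamma)^2\le\tfrac29(\sqrt\pi+1)\gamma^2<\tfrac23\gamma^2 .$$
Thus $2r\nu+K_D(r)<\gamma^2$, which is (5). ∎

### Proof of Theorem 2: upper bound

The majorant controls all but the largest coordinates of a vector. For the largest ones we use a randomly rounded projection, a device also used by Alon and Klartag (2017).

**Lemma 2.** Let $X\in\mathcal X_0$, $1\le k\le d$ and $m\ge1$. There is an integer $m\times d$ matrix $Z$, encodable in $Cmd$ bits, such that every $k$-sparse $v$ satisfies
$$\Big|\frac{\|Zv\|}{\sqrt m}-\|Xv\|\Big|\le\delta\|v\|,\qquad\delta=C\Big(1+\sqrt{\frac{k\log(ed/k)}m}\Big).$$

*Proof.* Each $X_j^\top g$ is standard normal. With $t=2\log(d/k)$,
$$\mathbb E\max_{|T|=k}\|X_T^\top g\|^2\le kt+\sum_j\mathbb E\big((X_j^\top g)^2-t\big)_+\le kt+2de^{-t/2}=2k\log(ed/k).$$
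By Fact 5, the supremum of $\big|\|\Gamma Xv\|-\sqrt m\|Xv\|\big|$ over unit $k$-sparse vectors has expectation at most $C\sqrt{k\log(ed/k)}$.

Obtain $Z$ by rounding the entries of $\Gamma X$ to adjacent integers, independently and without bias. By Fact 5 and a union bound, with probability at least $3/4$ every $k$-column submatrix of $Z-\Gamma X$ has norm at most $C(\sqrt m+\sqrt{k\log(ed/k)})$. Finally, $\mathbb E\sum_{ij}|Z_{ij}|\le2md$.

By Markov's inequality, some outcome satisfies all three bounds with enlarged constants. We encode its entries in unary, with signs. ∎

**The table.** Fix an integer $2\le A\le\sqrt d$, and put
$$k=\lceil d/A\rceil,\qquad m=\Big\lceil\frac{k\log(eA)}{A(1+\mu A^2)}\Big\rceil .$$
Then $\delta\le C\sqrt A\,(1+\sqrt\mu A)$. We store:

- the matrix $Z$ of Lemma 2;
- the majorant $D$ obtained by rounding each $D_j^\star$ up to a power of two;
- the number $\Lambda$ obtained by rounding $\max_{|T|=k}\|X_T\|$ up to a power of two.

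This takes at most $C\big(d\log\log d+d^2\log(eA)/(A^2+\mu A^4)\big)$ bits.

We construct a function $\psi$, determined by the table and $\xi$, such that
$$\|Xv\|\le\psi(v)\le C\sqrt A\,\Phi\,\|v\|_\xi\quad\text{for all }v. \tag{9}$$
Let $T=T(v)$ index the $k$ largest numbers $\sqrt{D_j}|v_j|$, with ties broken by index. Put $\psi_0(v)=\|D^{1/2}v_{T^c}\|$. By Lemma 1,
$$\|Xv_{T^c}\|\le\psi_0(v)\le\frac{\|D^{1/2}v\|_1}{\sqrt k}\le\sqrt{\pi A}\,N\|v\|_\xi .$$

**Case $\gamma\le\rho/A$.** Set $\psi(v)=\|Zv_T\|/\sqrt m+\delta\|v\|+\psi_0(v)$. By Lemma 2,
$$\|Xv\|\le\psi(v)\le\|Xv_T\|+2\delta\|v\|+\psi_0(v),$$
and $\|Xv_T\|\le N\|v\|_\xi$. It remains to bound $\delta\|v\|$.

Here $\|s\|\ge\rho/2\ge A\gamma/2$, so $\nu\ge\sqrt\mu A\gamma/2$. We have $\|v\|\le N\|v\|_\xi$ by Lemma 1, and also $\|v\|\le\|v\|_\xi/\gamma$. Therefore
$$\delta\|v\|\le C\sqrt A\Big(N+\frac{\sqrt\mu A}\gamma\Big)\|v\|_\xi\le C\sqrt A\,\Phi\|v\|_\xi ,$$
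which proves (9).

**Case $\gamma>\rho/A$.** Set $\psi(v)=\Lambda\|v\|+\psi_0(v)$, so that $\psi(v)\ge\|Xv\|$. Take a set of $k$ columns with the largest spectral norm, and split it into $A$ parts of size at most $\lceil k/A\rceil\le3d/A^2$. Squared spectral norms are subadditive, so one part $S$ satisfies $\|X_S\|\ge\Lambda/(2\sqrt A)$.

Since $a_j\le\tau$ and $\rho=(1-\tau)\sqrt d$, a unit vector $v'$ supported on $S$ satisfies $\|v'\|_\xi\le\gamma+\tau\sqrt{3d}/A\le C\gamma$. Hence $\Lambda\le C\sqrt A\,N\gamma$. As $\gamma\|v\|\le\|v\|_\xi$, (9) follows.

**The test.** Let $\widehat N=\sup_{v\ne0}\psi(v)/\|v\|_\xi$, and discard the group when $r(2\nu/\gamma^2+\widehat N)<1$. By (9),
$$\Phi\le2\nu/\gamma^2+\widehat N\le C\sqrt A\,\Phi .$$
By Proposition 1, the rule is safe and has loss $C'A$, for some $C'\ge1$ depending only on $\tau$. Taking $A=\lfloor\alpha/C'\rfloor$ concludes the proof. ∎

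### Proof of Theorem 2: lower bound

We hide $m$ random sets of $k$ correlated features in the design. A rule with small loss must discard the group at many centers, while safety requires each of these centers to overlap little with every hidden set. By concentration of measure, the table must then carry order $k$ bits about each hidden set.

**Step 1: parameters.** Let $A=\lceil C_0\alpha\rceil$, where $C_0\ge256$ is fixed in Step 4. Increasing $\mu$ shrinks $\mathcal X_\mu$, so we replace $\mu$ by $\max\{\mu,1/(A^2\log d)\}$. Put
$$F=\mu A^2\log d\ge1 .$$
The first term of the claimed bound is of order $d^2/(A^2F)$. If $d<100A^2F\log d$, the bound is trivial for $c$ small enough. We therefore assume the opposite, and set
$$k=\lfloor(d-2)/A\rfloor,\qquad m=\lfloor k/F\rfloor,\qquad\Delta=2m/A .$$
Then
$$d\le2kA,\qquad F\le k/m\le2F,\qquad\Delta\ge50\log d,\qquad k\ge m\ge100. \tag{10}$$

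**Step 2: the designs.** Index $kA$ features by pairs $(b,i)\in[k]\times[A]$, and call $b$ the block of the feature. For $\ell\in[m]$ and $b\in[k]$, draw independently a uniform $\omega_{\ell b}\in[A]$ and a uniform sign $\varepsilon_{\ell b}$. Define
$$R_{\ell,(b,i)}=\varepsilon_{\ell b}\,\mathbf 1\{\omega_{\ell b}=i\}.$$
Call $R$ *good* if:

- (a) $\|R_j\|^2\le\Delta$ for every column $j$;
- (b) $\max_{\|u\|\le1}\|R^\top u\|_1\le24k\sqrt A$;
- (c) $\|Rv\|\le12\sqrt\Delta\,\|v\|+17\sqrt{\log d}\,\|v\|_1$ for every $v$.

By Chernoff's bound, (a) fails with probability at most $de^{-\Delta/6}$.

For (b), condition on $\omega$, which makes the columns independent. For a unit vector $u$ we have $\sum_j\mathbb E(R_j^\top u)^2=k$, so $\sum_j\mathbb E|R_j^\top u|\le k\sqrt A$. Also $\sum_j\|R_j\|^2=mk\le k^2$. By Fact 1, the maximum in (b) has expectation at most $3k\sqrt A$. Thus (b) fails with probability at most $1/8$.

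For (c), condition on an $\omega$ satisfying (a). For a unit vector $v$, the function $\varepsilon\mapsto\|Rv\|$ is convex and 1-Lipschitz, with mean at most $\sqrt\Delta$. By Fact 3, it exceeds $6\sqrt\Delta$ with probability at most $e^{-3\Delta}$. Let $k_1=\lfloor\Delta/\log d\rfloor$, and take a $1/2$-net of the unit sphere on each support of size $k_1$. These nets can be chosen with at most $(5d)^{k_1}\le e^{2\Delta}$ points in total. So, except with probability $e^{-\Delta}$, all $k_1$-column submatrices of $R$ have norm at most $12\sqrt\Delta$. Splitting any $v$ into pieces of $k_1$ coordinates, by decreasing magnitude, gives $\|Rv\|\le12\sqrt\Delta(\|v\|+\|v\|_1/\sqrt{k_1})$. This implies (c).

Hence $R$ is good with probability at least $1/2$. To a good $R$ we associate a design $X$ with three mutually orthogonal parts:

- $kA$ *main* columns, obtained by stacking $R_j/\sqrt{2\Delta}$ and $(1-\|R_j\|^2/(2\Delta))^{1/2}e_j$, where $e_j$ is a coordinate vector;
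- a fixed *pair* of unit columns with inner product $\mu-1$;
- $d-2-kA$ fixed orthonormal columns.

By (a), the Gram matrix of the main part dominates $\mathrm{Id}/2$. That of the pair has eigenvalues $\mu$ and $2-\mu$. Thus $X\in\mathcal X_\mu$, and $X$ has full column rank. Letting $R$ act on the main coordinates, we have
$$\frac{\|Rv\|^2}{2\Delta}\le\|Xv\|^2\le\frac{\|Rv\|^2}{2\Delta}+2\|v\|^2. \tag{11}$$

**Step 3: the centers.** Set $\gamma=\rho/(A\sqrt{\log d})$. For $t\in[A]^k$ and $J\subset[k]$, let $T(t,J)=\{(b,t_b):b\in J\}$. Define $\xi^{t,J}$ to be:

- $\tau$ on $T(t,J)$;
- $\tau+\sqrt{(\rho^2-\gamma^2)/2}$ on both features of the pair;
- zero elsewhere.

Its group slack is $\gamma$. The main features have slack $0$ on $T(t,J)$ and slack $\tau$ outside. The number $\nu=\sqrt{\mu(\rho^2-\gamma^2)}\le\sqrt F\gamma$ does not depend on $R$, $t$ or $J$.

**Step 4: what the rule must do.** Fix a good $R$. We first select columns as in the Kashin–Tzafriri argument (see Tropp, 2009). For uniform $t$, the columns $R_{(b,t_b)}$ are independent. By Fact 1 and (b),
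$$\mathbb E\max_{\|u\|\le1}\sum_b|R_{(b,t_b)}^\top u|\le\frac{24k}{\sqrt A}+2\sqrt{\frac{km}A}\le\frac{26k}{\sqrt A}.$$
By Markov's inequality and Fact 2, at least half of all $t$ admit a set $J$ with
$$|J|\ge k/2,\qquad\|R_{T(t,J)}\|\le52\sqrt{\pi k/A}\le52\sqrt{\pi F\Delta}. \tag{12}$$

Take such a pair $(t,J)$. For any $v$, let $v'$ be its restriction to the main features outside $T(t,J)$. By (11), (12) and (c),
$$\|Xv\|\le C\sqrt F\,\|v\|+C\sqrt{\frac{\log d}\Delta}\,\|v'\|_1 .$$
By (10), $\gamma^2\log d/\Delta\le d/(A^2\Delta)\le k/m\le2F$. Also $\|v\|_\xi\ge\gamma\|v\|+\tau\|v'\|_1$. Hence $N\le C\sqrt F/\gamma$ at the center $\xi^{t,J}$. Together with the bound on $\nu$, this gives
$$\Phi\le C_1\sqrt F/\gamma ,$$
where $C_1\ge1$ depends on $\tau$ but not on $C_0$. We now fix
$$C_0=256\,C_1^2,\qquad r_0=\frac{\gamma}{2C_1\sqrt{\alpha F}} .$$
Since $\sqrt\alpha\,r_0\Phi<1$, Proposition 1 yields the first requirement:

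**(I)** If $(t,J)$ satisfies (12), the rule discards the group at $(\xi^{t,J},r_0)$.

Next, let $(t,J)$ be arbitrary. Suppose that some row $\ell$ has $\omega_{\ell b}=t_b$ for $k'\ge k/8$ blocks $b\in J$. Let $v$ equal $\varepsilon_{\ell b}$ on these features $(b,t_b)$, and zero elsewhere. Then $\|v\|_\xi=\gamma\sqrt{k'}$ and $\|Xv\|\ge k'/\sqrt{2\Delta}$, so
$$\gamma^2N^2\ge\frac{\|Xv\|^2}{\|v\|^2}\ge\frac k{16\Delta}\ge\frac{AF}{32}. \tag{13}$$
Thus $r_0N\ge\sqrt2$, and (1) fails by Proposition 1. This yields the second requirement:

**(II)** If the rule discards the group at $(\xi^{t,J},r_0)$, then every row $\omega_\ell$ agrees with $t$ on fewer than $k/8$ blocks of $J$.

**Step 5: counting.** Suppose that the table has $M$ bits, and that each test reads at most $q\le k/200$ columns. We handle these reads by cell sampling (Panigrahy et al., 2010).

Consider a table $\sigma$, a set $B$ of $\lfloor k/8\rfloor$ blocks, and the submatrix $R_B$ formed by these blocks. Let $\mathcal N(\sigma,B,R_B)$ be the set of $t$ for which some $J$ with $|J|\ge k/2$ has the following property: with table $\sigma$, the test discards the group at $(\xi^{t,J},r_0)$ without reading a main column outside $B$. This set is determined by $(\sigma,B,R_B)$, because $\nu$ and the other two parts of the design are fixed. We take it to be empty if $(\sigma,R_B)$ comes from no good matrix.

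Let $R$ be good, with table $\sigma$. A uniformly chosen $B$ contains any given $q$ blocks with probability at least $((\lfloor k/8\rfloor-q)/k)^q\ge16^{-q}$. By (I) and averaging, there is a $B$ for which $\mathcal N(\sigma,B,R_B)$ has density at least $16^{-q}/2$. Its projection $\mathcal N'$ on the blocks outside $B$ has at least the same density.

Every row $\omega_\ell$, restricted to the blocks outside $B$, is at Hamming distance more than $k/4$ from $\mathcal N'$. Otherwise it would agree with some $t\in\mathcal N(\sigma,B,R_B)$ on at least $k/2-k/8-k/4=k/8$ blocks of the corresponding $J$, contradicting (II).

Now fix $\sigma$ and $B$, and draw $R$ as in Step 2, without conditioning on its being good. Given $R_B$, the set $\mathcal N'$ is fixed, and the $m$ restricted rows are independent and uniform. If $\mathcal N'$ has density at least $16^{-q}/2$, Fact 4 bounds the probability that all of them are at distance more than $k/4$ from it by
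$$\big(2\cdot16^q\,e^{-k/16}\big)^m\le e^{-km/32}.$$
Every good $R$ belongs to one of these events. A union bound over $\sigma$ and $B$ gives
$$\tfrac12\le2^{M+k}e^{-km/32}.$$
As $m\ge100$, we conclude that $M\ge ckm\ge cd^2/(A^2F)$. Finally, $k/200\ge cd/\alpha$, which gives the stated number of columns. ∎

### Proof of Proposition 4

For the upper bound, use the table of Theorem 2 with $\mu=0$, so that $\delta\le C\sqrt A$. Given $T$, let $S$ consist of the $\min(k,|T|)$ features of $T$ with the largest $D_j$. Return the square of
$$\frac{\|Z_S\|}{\sqrt m}+\delta+\max_{j\in T\setminus S}\sqrt{D_j},$$
where an empty maximum is zero. By Lemma 2 and $X^\top X\preceq D$, this expression is at least $\|X_T\|$.

Its first two terms sum to at most $\|X_T\|+2\delta\le C\sqrt A\|X_T\|$, since $\|X_T\|\ge1$. For $j\in T\setminus S$, balance gives
$$kD_j\le\sum_{i\in S}D_i\le2d\sum_{i\in S}X_i^\top YX_i\le2d\|X_T\|^2 .$$
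Hence the returned number is at most $CA\|X_T\|^2$, and we take $A=\lfloor\alpha/C\rfloor$.

For the lower bound, use the designs above, starting from $\mu=0$, so that $F=1$. By (11), the sets satisfying (12) have $\|X_{T(t,J)}\|^2\le C_2$ for an absolute constant $C_2$. The sets considered in (13) have $\|X_{T(t,J)}\|^2\ge A/32$. Enlarge $C_0$ so that $C_0>32C_2$, and replace "discards the group" by "returns at most $C_2\alpha$". Then (I) and (II) hold, and Step 5 applies unchanged. ∎

## C Notes about the model

**The hard spheres are GAP safe spheres.** Let $\theta_c$ be feasible for the group, and let $r>0$. Append a unit feature $X_0$, orthogonal to $\theta_c$ and to the group, as a singleton group of weight one. Put $\beta_0=\lambda r^2/2$, set the other coefficients to zero, and take $y=\lambda\theta_c+\beta_0X_0$. The rescaled residual is $\theta_c$ and the duality gap is $\lambda\beta_0$. The resulting GAP safe sphere has center $\theta_c$ and radius $r$.

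**The usual table is insufficient even with $\nu$.** Let $d\ge4$ be even, and fix $0<\gamma<\min(\tau,\rho)$. Take the pair of columns and its two center coordinates from Steps 2 and 3, with $\mu>0$ small enough that $\nu\le\gamma$. Add two halves of $d/2-1$ columns each, orthogonal to the pair and to each other. One half is orthonormal, and the other consists of copies of a single unit vector. Let $\xi$ equal $\tau$ on the first half and $0$ on the second.

If the first half is the orthonormal one, then $\Phi\le4/\gamma$. If the halves are exchanged, then $N\ge\sqrt{d/2-1}/\gamma$. The exchange preserves $\nu$, $\|X\|$ and all column norms. By Proposition 1, a rule that stores only these norms has loss at least $cd$ on $\mathcal X_0$. The bound of Theorem 1 therefore requires both the number $\nu$ and a different table.
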